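# The convergence exponent of interacting annealing processes at different temperatures

Claude

*Autonomous unpublished manuscript*

**Summary.** We study parallel annealing on $p$ processors, ordered from hottest to coldest, each of which periodically adopts the state of its predecessor unless its own is strictly better. The state space is finite, the energy has one global minimum, and the temperatures are non-increasing in time with fixed ratios. We find the best upper and lower bounds on the optimal convergence exponent in terms of these ratios and of the difficulty $D>0$ of the landscape. The scheme has a larger exponent than a single processor on every landscape of difficulty $D$ if and only if two consecutive temperatures have a ratio larger than $D$. For each $D>1$, there is a landscape with six states on which inserting a third processor between two others divides the exponent by at least $D$.

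*Mathematics Subject Classification:* 60F10, 60J10, 93E25

## 1 Introduction

A generalized simulated annealing dynamic on a finite set $E$ is a family $(Q_\beta)_{\beta>0}$ of Markov kernels, indexed by the inverse temperature, such that

$$\kappa^{-1}q(x,y)e^{-\beta V(x,y)}\le Q_\beta(x,y)\le \kappa\, q(x,y)e^{-\beta V(x,y)}.\tag{1}$$

Here $\kappa\ge1$, $q$ is an irreducible kernel, and $V\ge0$ is finite exactly where $q>0$. As in Trouvé [11], we assume that the entries of $Q_\beta$ are quotients of finite sums $\sum a_ie^{b_i\beta}$ with non-vanishing denominators. We call such functions of $\beta$ *tame*.

The invariant probability $\mu_\beta(x)$ is within constant factors of $e^{-\beta W(x)}$, where $W\ge0$ is the virtual energy [8]. Throughout the paper, $W$ vanishes at only one state $f$. Under the best cooling schedule, the probability of not being at $f$ after $N$ steps is $N^{-\alpha_0+o(1)}$, where $\alpha_0=1/D$ and $D$ is the *difficulty* of the landscape (Catoni [3, 4], Trouvé [12]). We always assume $D>0$.

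Consider $p$ processors and an interaction period $r\ge1$. During period $n$, processor $k$ makes $r$ steps from its state $Z^k_{n-1}$ at inverse temperature $\beta^k_n$, independently of the others. This gives a proposal $Y^k_n$. Then $Z_n^1=Y_n^1$ and, for $k\ge2$,

$$Z^k_n=\begin{cases}Y^k_n&\text{if }W(Y^k_n)<W(Z^{k-1}_n),\\ Z^{k-1}_n&\text{otherwise.}\end{cases}\tag{2}$$

The output is $Z^p_N$. For equal temperatures, Azencott and Graffigne [2] conjectured, and Trouvé [11] proved, that the exponent of this scheme is at most $p\alpha_0$, the exponent of $p$ independent searches. Trouvé also showed that it can be as small as $\alpha_0$.

The conclusion of [11] points to a more promising variant, due to Aarts and van Laarhoven [1], in which the first processor is the hottest and the last is the coldest. Graffigne [9] had observed an acceleration with it. We determine how much, and how little, such a ladder of temperatures can achieve.

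Fix $1=\lambda_1\le\dots\le\lambda_p$, take $\beta^k_n=\lambda_k\beta_n$, and put

$$M_N=\inf_{0<\beta_1\le\dots\le\beta_N}\ \max_{\mathbf x\in E^p}P(Z^p_N\ne f\mid Z_0=\mathbf x).$$

Constant schedules are included. As in [4], the schedule may not depend on the starting point; in [11] the two extrema are written in the other order. Statements about the *exponent* $\alpha(\lambda)$ are meant for every limit point of $-\log M_N/\log N$. We prove that

$$\alpha_0\le\alpha(\lambda)\le p\alpha_0+(1+\alpha_0)\sum_{k=2}^p(\lambda_k-1),\tag{3}$$

and that neither bound can be improved, for any $D$, $\lambda$ and $r$. The upper bound is always attained on some landscape. Whether the lower bound is attained depends on a threshold, which is our main result:

$$\alpha(\lambda)>\alpha_0\ \text{ on every landscape of difficulty }D\quad\Longleftrightarrow\quad\max_{2\le k\le p}\frac{\lambda_k}{\lambda_{k-1}}>D.\tag{4}$$

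Thus a gain is guaranteed by one large gap in the ladder, and not by its total range or by the number of processors. The reason is that a processor waiting in a well gives its colder neighbour time to climb to the same energy, at which point the neighbour copies it. When the gaps are small, this effect can propagate along the whole line, and one rare excursion of the hottest processor carries all the others away from $f$.

According to [11], an unpublished paper of Catoni estimates the convergence speed of the scheme with constant temperatures. We have not had access to it. Dong and Tong [6] prove geometric convergence for a continuous analogue of (2) with two processors, the second at zero temperature. Two-way exchanges between temperatures in fixed ratios are analysed by Menz, Schlichting, Tang and Wu [10] and by Dupuis and Wu [7]. Those dynamics have an explicit invariant measure, which is not available for (2).

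Section 2 collects classical estimates. Following the approach of [11], Section 3 draws conclusions about all cooling schedules from the behaviour at constant temperature. Section 4 contains the main results and their proofs.

## 2 Basic facts on generalized simulated annealing

The letters $c,C$ denote positive constants, which may change from line to line. They do not depend on $\beta$, $N$, the schedule or the starting point. A *free chain at $\beta$* is a Markov chain $X$ with kernel $Q_\beta$, and $\tau_x=\inf\{n\ge1:X_n=x\}$. The results of this section are standard (see [4, 8, 12]). We include short proofs.

### 2.1 Critical constants

**Definition 1.** The altitude of a path $(x_i)$ is $\max_i\,(W(x_i)+V(x_i,x_{i+1}))$. For $x\ne y$, the communication altitude $A(x,y)$ is the least altitude of a path from $x$ to $y$. For $x\ne f$ put $h(x)=A(x,f)-W(x)\ge0$, and let

$$D=\max_{x\ne f}\frac{h(x)}{W(x)},\qquad H=\max_{x\ne f}h(x),\qquad\delta=\min_{x\ne f}W(x).$$

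**Lemma 1.** *For $x\neq y$,*

$$ce^{-\beta A(x,y)}\le\mu_\beta(x)P_x(\tau_y<\tau_x)=\mu_\beta(y)P_y(\tau_x<\tau_y)\le Ce^{-\beta A(x,y)}.$$

*In particular, $A$ is symmetric.*

*Proof.* Let $u(z)$ be the probability, from $z$, of visiting $x$ before $y$, time $0$ included. Since $u$ is harmonic outside $\{x,y\}$ and $\mu_\beta$ is invariant,

$$\mu_\beta(x)P_x(\tau_y<\tau_x)=\langle u,u-Q_\beta u\rangle_{\mu_\beta}=\tfrac12\sum_{z,z'}\mu_\beta(z)Q_\beta(z,z')(u(z)-u(z'))^2.$$

Replacing $u$ by $1-u$ gives the equality. Along an optimal self-avoiding path, $u$ changes by at least $1/|E|$ on some edge. This gives the lower bound.

An excursion from $x$ that reaches $y$ uses an edge with $W(z)+V(z,z')\ge A(x,y)$. The mean number of uses of this edge per excursion is $\mu_\beta(z)Q_\beta(z,z')/\mu_\beta(x)$. This gives the upper bound. □

### 2.2 Estimates at constant temperature

By Lemma 1, from any starting point other than $y$,

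$$E\,\#\{0\le n<\tau_y:X_n=x\}\le Ce^{\beta(A(x,y)-W(x))}.\tag{5}$$

By invariance, $P_x(X_n=y)\le\mu_\beta(y)/\mu_\beta(x)$. Hence, for all $n$,

$$P_x(X_n=y)\le Ce^{-\beta(W(y)-W(x))^+}.\tag{6}$$

We also use a general tail bound. Let $\Phi$ be the sum of a $[0,1]$-valued function along a homogeneous Markov chain, stopped on entering some set. If $E\Phi\le K$ from every starting point, with $K\ge1$, then Markov's inequality and the strong Markov property give

$$P(\Phi>3Kj)\le2^{-j},\qquad j\in\mathbb N.\tag{7}$$

**Definition 2.** The *valley* of $x\ne f$ is $\Gamma(x)=\{x\}\cup\{y\neq x:A(x,y)<A(x,f)\}$. Its *depth* is the maximum of $h$ on it.

Since $A$ is symmetric and $A(x,z)\le\max(A(x,y),A(y,z))$, the valleys partition $E\setminus\{f\}$, and $A(\cdot,f)$ is constant on each of them. If $y\notin\Gamma(x)$, then $W(x)+V(x,y)\ge A(x,f)$. Therefore

$$Q_\beta(x,E\setminus\Gamma(x))\le Ce^{-\beta h(x)}.\tag{8}$$

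**Lemma 2.** *The family $(Q_\beta^r)$ is a generalized simulated annealing dynamic with the same $W$ and $h$ as $(Q_\beta)$.*

*Proof.* By (6), $W(y)\le W(x)+V(x,y)$. Thus $Q_\beta(f,f)\to1$, so $V(f,f)=0$ and $q^r$ is irreducible. It follows that $Q^r_\beta$ satisfies bounds of the form (1). It is tame and has invariant probability $\mu_\beta$.

The same inequality shows that an edge for $Q_\beta^r$ is at least as high as the cheapest $r$-step path realizing it. So $h$ does not decrease.

Conversely, whenever the original chain reaches $f$, it stays there for $r$ steps with probability at least $c$. By (5), it therefore makes on average at most $Ce^{\beta h(x)}$ visits to $x$ before being at $f$ at a multiple of $r$. By Lemma 1 applied to $Q^r_\beta$, $h$ does not increase. □

## 3 From constant temperature to arbitrary cooling schedules

### 3.1 Long sojourns in a set

The next result is a variant of the lower bounds of [3, 4, 12]. It does not require any knowledge of the cycles of the chain.

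**Proposition 1.** *Let $(R_\beta)_{\beta>0}$ be irreducible Markov kernels on a finite set $\Omega$. Assume that each entry is tame, and is either identically zero or at least $ce^{-C\beta}$. Let $B\subsetneq\Omega$, $w\ge0$ and $t>0$. Suppose that for every large $\beta$ there is $L\ge ce^{\beta t}$ such that the stationary chain satisfies*

$$P(X_0,\dots,X_L\in B)\ge ce^{-\beta w}.$$

*Then, for every $N$ and every $\beta_1\le\dots\le\beta_N$, the chain with kernels $R_{\beta_n}$ satisfies $\max_xP_x(X_N\in B)\ge cN^{-w/t}$.*

*Proof.* By Cramer's rule, hitting probabilities and the invariant probability $\nu_\beta$ are tame. A non-zero tame function is equivalent at infinity to some $ae^{-\gamma\beta}$. It has finitely many intervals of monotonicity, because a non-zero exponential sum has finitely many zeros.

For $x\in B$, let $e_\beta(x)>0$ be the probability, from $x$, of leaving $B$ before returning to $x$. Call $x$ *deep* if $e_\beta(x)=O(e^{-\beta t})$. The mean time spent in the other states before leaving $B$ is at most $Ce^{\beta(t-\eta)}$, for some $\eta\in(0,t)$. By (7), this time exceeds $L/2$ with probability $o(e^{-\beta w})$.

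The hypothesis therefore implies that the deep states have stationary mass at least $ce^{-\beta w}$. By tameness, some fixed $b\in B$ satisfies

$$\nu_\beta(b)\ge ce^{-\beta w},\qquad e_\beta(b)\le Ce^{-\beta t}\qquad(\beta>0).$$

Let $u_\beta(x)$ be the probability, from $x$, of visiting $\Omega\setminus B$ before $b$, time $0$ included. Consider the functions $\beta\mapsto\nu_\beta(x)$ and $\beta\mapsto u_\beta(x)$ that are not identically zero. Each is piecewise monotone and lies between $ce^{-C\beta}$ and $1$. Its logarithm thus has finite upward variation on $(0,\infty)$. Let $v(\beta)$ be the sum of these variations over $(0,\beta]$. Then $v$ is bounded, and

$$\tilde\nu_\beta=e^{-v(\beta)}\nu_\beta,\qquad\tilde u_\beta=e^{-v(\beta)}u_\beta$$

are pointwise non-increasing in $\beta$.

Put $\beta_*=t^{-1}\log(KN)$, where $K$ is a large constant. Let $m$ be the number of indices with $\beta_n\le\beta_*$. Start the chain with law $\nu_{\min(\beta_1,\beta_*)}$. Since $\tilde\nu_\beta$ is invariant for $R_\beta$, induction shows that the law of $X_n$ dominates $\tilde\nu_{\beta_n}$. Hence

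$$P(X_m=b)\ge\tilde\nu_{\beta_*}(b)\ge cN^{-w/t}.$$

On $B$ we have $R_\beta\tilde u_\beta\le\tilde u_\beta+e_\beta(b)$. Set $\beta_{N+1}=\beta_N$. From time $m$ until the chain leaves $B$, the process $\tilde u_{\beta_{n+1}}(X_n)$ has mean increments at most $Ce^{-\beta_*t}=C/(KN)$. It starts at $0$ if $X_m=b$, and it is at least $e^{-v(\infty)}$ outside $B$. So, given $X_m=b$, the chain leaves $B$ by time $N$ with probability at most $Ce^{v(\infty)}/K$. This is at most $1/2$ for large $K$. □

### 3.2 Entering and leaving the deep valleys

**Notation 1.** Choose $b\ne f$ with $h(b)=DW(b)$. Put $t=h(b)$ and $a=A(b,f)=(1+\alpha_0)t$. For $\ell\ge1$, let $S(\ell)$ be the union of the valleys of depth at least $t/\ell$. This set contains $b$ and increases with $\ell$.

**Lemma 3.** *Let $X$ be a free chain at $\ell\beta$, and let $L=\lfloor\varepsilon e^{\beta t}\rfloor$ with $\varepsilon>0$. The following hold as $\beta\to\infty$.*

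*(i) From any point of $S(\ell)$,*
$$E\sum_{0\le n<L\wedge\tau_f}e^{-\ell\beta h(X_n)}\le C\varepsilon+o(1),$$
*with $C$ independent of $\varepsilon$.*

*(ii) From any point of $E$, the chain visits $S(\ell)$ during $[0,L]$ with probability at least $c_\varepsilon e^{-\beta(\ell a-t)}$.*

*Proof.* (i) Let $\Gamma$ be the initial valley and $b'$ one of its lowest states, so that $\ell h(b')\ge t$. First stop the sum on leaving $\Gamma$.

By (5), the visits to $x\in\Gamma\setminus\{b'\}$ before the first visit to $b'$ contribute at most $Ce^{\ell\beta(A(x,b')-A(x,f))}=o(1)$. By (6), the visits to $x\in\Gamma$ from then on contribute at most

$$CLe^{-\ell\beta(W(x)-W(b')+h(x))}=CLe^{-\ell\beta h(b')}\le C\varepsilon.$$

By (8), the chain thus leaves $\Gamma$ by time $L$ with probability at most $C\varepsilon+o(1)$. If it does, the rest of the sum has conditional mean at most $C$, by (5).

(ii) Write $S=S(\ell)$. Outside $S\cup\{f\}$ we have $\ell h<t$. By (5) and (7), the probability of avoiding $S\cup\{f\}$ for $L/3$ steps decays faster than any exponential in $\beta$. It therefore suffices to go from $f$ to $S$ in $2L/3$ steps.

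The excursions from $f$ are independent and have mean length $1/\mu_{\ell\beta}(f)\le C$. Call an excursion *good* if it meets $S$ within its first $L/3$ steps, and let $\pi$ be the probability of this. By Lemma 1 for the pair $(f,b)$ and the preceding paragraph, $\pi\ge ce^{-\ell\beta a}$. Also $\pi\le1-Q_{\ell\beta}(f,f)\le1/2$ for large $\beta$.

Let $J$ be the index of the first good excursion. Given $J$, each earlier excursion has mean length at most $2C$. Choose $c_1$ small. Then, given any value $J\le c_1L$, the earlier excursions have total length at most $L/3$ with probability at least $1/2$. Finally, since $\ell a>t$,

$$P(J\le c_1L)\ge c\min(1,L\pi)\ge c_\varepsilon e^{-\beta(\ell a-t)}.\qquad\square$$

## 4 Interacting searches at different temperatures

**Notation 2.** We write $d(x)=(x,\dots,x)\in E^p$. A configuration is *ordered* if its energies are non-increasing along the line. For $n\ge1$, $Z_n$ is ordered, and $Z^k_n=f$ implies $Z_n^j=f$ for all $j\ge k$.

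For deterministic temperatures we realize the proposals as $Y^k_n=\xi^k_n(Z^k_{n-1})$, with independent random maps $\xi^k_n$. The maps $\xi^k$ are then independent of the trajectories of the first $k-1$ processors.

### 4.1 Main results

Recall that every landscape has a unique global minimum and difficulty $D=1/\alpha_0>0$.

**Theorem 1.** *For every landscape, every period $r$ and every $1=\lambda_1\le\dots\le\lambda_p$,*

$$\alpha_0+\frac\delta H\sum_{k=2}^p(\lambda_k-D\lambda_{k-1})^+\ \le\ \alpha(\lambda)\ \le\ \alpha^*:=p\alpha_0+(1+\alpha_0)\sum_{k=2}^p(\lambda_k-1).$$

*More precisely, $M_N\ge cN^{-\alpha^*}$.*

The examples showing that $\alpha_0$ cannot be improved withstand much more than fixed ratios. A *policy* consists of a deterministic non-decreasing schedule $\beta_n=\beta^1_n$ for the first processor, and of inverse temperatures $\beta^2_n,\dots,\beta^p_n$ that may be arbitrary functions of the past. These need not be monotone in time.

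**Theorem 2.** *Let $p\ge2$, $r\ge1$ and $D>0$. Each of the following holds on some Metropolis landscape of difficulty $D$.*

*(i) Assume $D\ge1$. The landscape has at most $2p$ states, and every policy with $\beta^{k-1}_n\le\beta^k_n\le D\beta^{k-1}_n$ for all $k\ge2$ and all $n$ satisfies*
$$\max_{\mathbf x}P_{\mathbf x}(Z^p_N\ne f)\ge cN^{-\alpha_0}.$$

*(ii) Let $\Lambda\ge1$ and $\varepsilon>0$ be given in advance. Every policy with $\beta^1_n\le\dots\le\beta^p_n\le\Lambda\beta^1_n$ for all $n$ satisfies*
$$\max_{\mathbf x}P_{\mathbf x}(Z^p_N\ne f)\ge cN^{-\alpha_0-\varepsilon}.$$

*(iii) The landscape has three states, and $\alpha(\lambda)=\alpha^*$ for every $\lambda$. This remains true if the infimum defining $M_N$ is restricted to constant schedules.*

*In (i) and (ii), $c$ depends neither on $N$ nor on the policy.*

**Corollary 1.** *For all $p\ge2$, $r$, $D$ and $\lambda$, the equivalence (4) holds. Over landscapes of difficulty $D$, the infimum of $\alpha(\lambda)$ is $\alpha_0$ and its maximum is $\alpha^*$.*

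*Proof.* If some ratio $\lambda_k/\lambda_{k-1}$ exceeds $D$, Theorem 1 gives $\alpha(\lambda)>\alpha_0$. Otherwise $D\ge1$, and Theorem 2(i) gives a landscape with $\alpha(\lambda)=\alpha_0$. The last statement follows from Theorem 1 and Theorem 2(ii), (iii). □

*Remark 1.* For equal temperatures, the upper bound is Trouvé's bound $p\alpha_0$. It fails as soon as $\lambda_p>1$. For instance, $\lambda=(1,1+\eta)$ gives $\alpha^*/\alpha_0=2+\eta(1+D)$. Thus two processors with any fixed temperature ratio larger than $1$ outperform any prescribed number of independent searches on some landscape.

*Remark 2.* Some restriction on the ratios is needed in Theorem 2(i), (ii). A last Metropolis processor at zero temperature never leaves $f$ once it has received it. With the first temperature fixed, the failure probability is then exponentially small in $N$.

By Lemma 2, we may assume $r=1$ in Sections 4.2–4.4.

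### 4.2 Exits from valleys along the line

In this subsection the schedule is constant. Put $\varphi_j(x)=e^{-\lambda_j\beta h(x)}$ for $x\ne f$. We say that processor $j$ makes an *exit* at time $n$ if $Y^j_n\notin\Gamma(Z^j_{n-1})$. By (8), this has conditional probability at most $C\varphi_j(Z^j_{n-1})$. The next lemma transfers bounds on the accumulated value of $\varphi_j$ from free chains to interacting ones.

**Lemma 4.** *Let $k\le p$, $G_1,\dots,G_k\subset E\setminus\{f\}$ and $L\le\infty$. Suppose that for each $j\le k$, the sum of $\varphi_j(X_n)$ over the times before $L$ and before leaving $G_j$ has mean at most $\gamma$, for a free chain at $\lambda_j\beta$ with any starting point in $G_j$. Let*

$$\sigma=L\wedge\inf\{n\ge0:Z^j_n\notin G_j\text{ for some }j\le k\},\qquad\Phi_j=\sum_{0\le n<\sigma}\varphi_j(Z^j_n).$$

*Then $E\Phi_j\le C\gamma$ for all $j\le k$, from any ordered configuration. The constant does not depend on $\gamma$ or $L$.*

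*Proof.* By (5) we may assume $\gamma\le C$. Let $e_j$ be the number of exits of processor $j$ at times $1\le n\le\sigma$, so that $Ee_j\le CE\Phi_j$. Let $v_j$ be the number of times $1\le n<\sigma$ at which $Z^j$ changes valley. We prove by induction that $E\Phi_j\le C\gamma$ and $Ev_j\le C$. This is clear for $j=1$.

For $j\ge2$, call processor $j$ *escorted* when it lies in the same valley as processor $j-1$. In that case $W(Z^j_n)\le W(Z^{j-1}_n)$ gives $h(Z^j_n)\ge h(Z^{j-1}_n)$. Since $\lambda_j\ge\lambda_{j-1}$,

$$\varphi_j(Z^j_n)\le\varphi_{j-1}(Z^{j-1}_n).\tag{9}$$

Let $m_j$ be the number of maximal unescorted time intervals in $[0,\sigma)$. Such an interval begins at time $0$, or at a change of valley of $Z^{j-1}$, or at an exit of processor $j$ from an escorted position. By (8) and (9),

$$Em_j\le1+Ev_{j-1}+CE\Phi_{j-1}\le C.$$

No copy occurs during such an interval, so $Z^j$ follows the free chain driven by $\xi^j$. The interval begins at a stopping time, and its contribution to $\Phi_j$ has conditional mean at most $\gamma$. With (9) this gives

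$$E\Phi_j\le E\Phi_{j-1}+\gamma Em_j\le C\gamma.$$

Finally, a change of valley of $Z^j$ is an exit or a copy. If it is a copy, then either $Z^{j-1}$ changes valley at the same time or an unescorted interval ends. Hence $v_j\le e_j+v_{j-1}+m_j$, and $Ev_j\le C$. □

### 4.3 Proof of Theorem 1: upper bound on the exponent

We first work at a constant large $\beta$. We use Notation 1 and put $S_j=S(\lambda_j)$, so that $S_1\subset\dots\subset S_p$. Call a configuration *$k$-trapped* if its $j$-th coordinate lies in $S_j$ for every $j\le k$.

The sets $S_j$ are nested unions of valleys. So a $k$-trapped configuration remains $k$-trapped until one of the first $k$ processors makes an exit. Apply Lemma 4 with $G_j=S_j$, and with $\gamma=C\varepsilon+o(1)$ given by Lemma 3(i). We can then fix $\varepsilon$ so small that, for large $\beta$, an ordered $k$-trapped configuration remains $k$-trapped for $L=\lfloor\varepsilon e^{\beta t}\rfloor$ steps with probability at least $1/2$.

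Start from an ordered $(k-1)$-trapped configuration, and consider two independent events:

- the process remains $(k-1)$-trapped for $L$ steps;
- the free chain driven by $\xi^k$ from $Z^k_0$ visits $S_k$ within $L$ steps.

Processor $k$ follows this free chain until its first copy. On the first event, a copy puts it in $S_{k-1}\subset S_k$. By Lemma 3(ii), the process therefore becomes $k$-trapped within $L$ steps with probability at least $ce^{-\beta(\lambda_ka-t)}$.

Apply this for $k=1,\dots,p$ in turn, and put $w=\sum_k(\lambda_ka-t)$. From any ordered configuration, with probability at least $ce^{-\beta w}$, the process becomes $p$-trapped by time $pL$ and remains so for $L$ more steps. Let $L'=\lfloor L/2\rfloor$. On this event, $Z^p$ avoids $f$ throughout one of the intervals $[iL',(i+1)L']$ with $0\le i\le3p$.

The configuration $d(f)$ is accessible from every configuration. Let $\Omega$ be its communicating class, which is closed and consists of ordered configurations. For the stationary process on $\Omega$ we obtain

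$$P(Z^p_n\ne f\text{ for }0\le n\le L')\ge ce^{-\beta w}.$$

The transition probabilities of $Z$ are sums of products of entries of the kernels $Q_{\lambda_k\beta}$. Thus Proposition 1 applies and gives $M_N\ge cN^{-w/t}$. Finally,

$$w/t=\sum_{k=1}^p\big((1+\alpha_0)\lambda_k-1\big)=\alpha^*.\qquad\square$$

### 4.4 Proof of Theorem 1: lower bound on the exponent

We use a piecewise constant schedule, as in [4, 5]. Fix $\varepsilon\in(0,1)$. Put $\theta_i=(1-\varepsilon)^{2-i}/H$, and choose $m$ with $\theta_m\delta\ge\alpha_0$. Divide $\{1,\dots,N\}$ into $m$ consecutive blocks of length at least $\lfloor N/m\rfloor$. On block $i$ take $\beta_n=\theta_i\log N$.

An event is *negligible* if its probability decays faster than every power of $N$, uniformly in $Z_0$.

*The first processor.* Since $\theta_1H<1$, estimates (5) and (7) show that $Z^1$ visits $f$ during block 1, outside a negligible event.

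Suppose that $Z^1$ visits $f$ during block $i$, and condition on the past up to the first such visit. Applying (6) to the successive blocks gives, at every later time $n$,

$$P(Z^1_n=y)\le CN^{-\theta_iW(y)}.\tag{10}$$

In particular, the probability of visiting $f$ in block $m$ and ending elsewhere is at most $CN^{-\alpha_0}$.

Now suppose that $Z^1$ visits $f$ in block $i<m$ but not in block $i+1$. By (5) and (7), the states with $\theta_{i+1}h(y)\le1-\varepsilon$ occupy less than half of block $i+1$, outside a negligible event. All other states $y\ne f$ satisfy $\theta_iW(y)\ge(1-\varepsilon)^2\alpha_0$. By (10) and Markov's inequality, the probability that they occupy half of that block is at most $CN^{-(1-\varepsilon)^2\alpha_0}$. Summing over $i$, we get

$$P(Z^1_N\ne f)\le CN^{-(1-\varepsilon)^2\alpha_0}.\tag{11}$$

*The following processors.* We always have $P(Z^k_N\ne f)\le P(Z^{k-1}_N\ne f)$. Suppose that $\Delta=\lambda_k-D\lambda_{k-1}>0$.

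Let $n_0$ be the last time in $[1,N]$ at which $Z^{k-1}=f$. It exists outside a negligible event, and $Z^k_{n_0}=f$. Apply Lemma 4 to the first $k-1$ processors, with $G_j=E\setminus\{f\}$, $L=\infty$ and $\gamma=C$. Its stopping time is then the hitting time of $f$ by $Z^{k-1}$. By (7) and a union bound over the first index of summation, outside a negligible event,

$$\sum_{n\in\text{block }i,\ n>n_0}N^{-\theta_i\lambda_{k-1}h(Z^{k-1}_n)}\le(\log N)^2\qquad\text{for every }i.\tag{12}$$

Condition on a trajectory of the first $k-1$ processors for which $n_0<N$ and (12) holds. For each block ending after $n_0$, consider the free chain $X$ driven by $\xi^k$ and started at $f$. Its starting time is the later of $n_0$ and the end of the preceding block.

Suppose that each of these chains satisfies $W(X_n)<W(Z_n^{k-1})$ for the rest of its block, and ends the block at $f$. Then $Z^k$ coincides with them, and $Z^k_N=f$. By (6), the conditional probability that $Z^k_N\neq f$ is therefore at most

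$$C\sum_{i=1}^m\Big(N^{-\theta_i\lambda_k\delta}+\sum_{n\in\text{block }i,\ n>n_0}N^{-\theta_i\lambda_kW(Z^{k-1}_n)}\Big).$$

For $x\ne f$, the definition of $D$ gives

$$\lambda_kW(x)\ge\lambda_{k-1}h(x)+\Delta\delta.$$

Using (12), we conclude that, up to a negligible term,

$$P(Z^k_N\ne f)\le C(\log N)^2\,N^{-(1-\varepsilon)\Delta\delta/H}\,P(Z^{k-1}_N\ne f).$$

Combine these inequalities with (11) and let $\varepsilon\to0$. □

### 4.5 Carrying the cold processors uphill

Our examples are trees of degree at most three, with an energy $W\geq 0$ vanishing only at $f$. For neighbours $x,y$ we take

$$Q_\beta(x,y)=\tfrac14e^{-\beta(W(y)-W(x))^+},$$

and we put the remaining mass on the diagonal. The virtual energy is then $W$.

The period $r$ is again arbitrary. If $y$ is $x$ or a neighbour of $x$, then $Q^r_\beta(x,y)\ge4^{-r}e^{-\beta(W(y)-W(x))^+}$. The probability of leaving a set within $r$ steps is at most $r$ times the largest one-step probability of leaving it.

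Fix one of the classes of policies in Theorem 2(i), (ii). Let $Z_0$ be uniform on $E^p$, and put $\beta_0=0$. All constants below are uniform over the class.

**Definition 3.** For $w\ge0$, a set $G\subset E^p$ has *level at most $w$* if $P(Z_n\in G)\ge ce^{-\beta_nw}$ for $0\le n\le N$.

The measure $e^{-\beta W}/|E|$ is invariant for $Q_\beta$ and non-increasing in $\beta$. By induction, the law of $Z^1_n$ dominates $e^{-\beta_nW}/|E|$. Hence $\{d(f)\}$ has level $0$.

We will also use the following *one-step rule*. If $G$ has level at most $w$, and from every point of $G$ the process enters $G'$ in one step with probability at least $ce^{-\beta_n v}$, where $v\ge0$, then $G'$ has level at most $w+v$.

**Definition 4.** A *stage of depth $t>0$* is a finite non-empty family of disjoint non-empty subsets of $E^p$, called *cells*. Each cell has a rank in $\mathbb N$, and some cells are declared *ready*. For every configuration in a cell and all allowed inverse temperatures $\beta^1,\dots,\beta^p$, there must be a number $\rho\ge e^{-\beta^1t}$ such that:

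(a) the next configuration lies in the same cell with probability at least $\max(c,1-C\rho)$;

(b) either the cell is ready and $\rho=e^{-\beta^1t}$, or, with probability at least $c\rho$, the next configuration lies in a cell of higher rank, which is ready if the present cell is.

Thus, whenever the process could leave a stage too quickly, it advances within the stage at a comparable rate.

**Lemma 5.** *Consider a stage of depth $t$, and let $G^+$ be the union of its ready cells. Let $G^-$ be a set disjoint from the cells, of level at most $w+t$ with $w\ge0$. Suppose that from every point of $G^-$ the process enters a cell in one step with probability at least $c$. Then $G^+$ has level at most $w$, and*

$$P(Z_N\in G^+)\ge cN^{-w/t}.$$

*Proof.* Let $G_s$ be the union of the cells that are ready or have rank at least $s$. Then $G_0$ is the whole stage, and $G_s=G^+$ for large $s$. These sets are non-empty, since a cell of maximal rank is ready.

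Let $c_0\le1\le C_0$ be the constants of Definition 4, and put $\Theta=C_0/c_0$. Define

$$F_s=\Theta^{\mathrm{rank}}\,\mathbf 1_{G_s},\qquad u_s(n)=EF_s(Z_n),\qquad\epsilon_n=e^{-\beta_nt}.$$

Then $P(Z_n\in G_s)\le u_s(n)\le CP(Z_n\in G_s)$.

From a point of $G_s$ where the second alternative in (b) holds, the conditional mean of $F_s$ does not decrease, because $1-C_0\rho+c_0\rho\Theta=1$. Under the first alternative, it is multiplied by at least $\max(c_0,1-C_0\epsilon_n)$. Counting also the entries into $G_s$, we get

$$u_s(n)\ge\max(c_0,1-C_0\epsilon_n)\,u_s(n-1)+I_s(n),\tag{13}$$

where

$$I_0(n)=cP(Z_{n-1}\in G^-),\qquad I_s(n)=c_0\epsilon_nP(Z_{n-1}\in G_{s-1}\setminus G_s)\quad(s\ge1).$$

We show that $u_s(n)\ge\eta_se^{-\beta_nw}$ for suitable $\eta_s>0$, by induction on $s$ and then on $n$. This holds at $n=0$ if $\eta_s\le|E|^{-p}$.

Put $y=\eta_se^{-\beta_nw}$. By induction and monotonicity of the schedule, $u_s(n-1)\ge y$. If $u_s(n-1)\ge y/c_0$, then (13) gives $u_s(n)\ge y$.

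Otherwise $P(Z_{n-1}\in G_s)<y/c_0$. In this case, for small $\eta_s$,

$$I_s(n)\ge c'\epsilon_ne^{-\beta_nw},$$

with $c'$ independent of $\eta_s$. For $s=0$ this is the hypothesis on $G^-$. For $s\ge1$ it holds because $G_{s-1}$ has level at most $w$. If also $C_0\eta_s\le c'$, then (13) again gives $u_s(n)\ge y$. This proves the first assertion.

For the second, take $s$ with $G_s=G^+$. Let $n_*\ge0$ be the last index with $\beta_{n_*}\le t^{-1}\log(2C_0N)$. Then $u_s(n_*)\ge cN^{-w/t}$. By (13),

$$u_s(N)\ge\Big(1-\frac1{2N}\Big)^Nu_s(n_*)\ge\tfrac12u_s(n_*).\qquad\square$$

### 4.6 Proof of Theorem 2

*Proof of (i).* Suppose first that $D>1$, and put $m=p-1$. Take the path

$$s_0-b_0-s_1-b_1-\dots-s_m-b_m,\qquad b_0=f,$$

with energies

$$W(b_j)=D^j\quad(j\ge1),\qquad W(s_j)=W(b_j)+D^{j+1}\quad(j\ge0).$$

Then $h(s_j)=0$ for all $j$, and $h(b_j)=DW(b_j)$ for $j\ge1$. So the difficulty is $D$. The cheapest move from $b_j$ leads to $s_j$ and costs $D^{j+1}$. Moreover $W(s_j)\ge W(b_{j+1})$ for $j<m$.

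A *convoy* is a configuration $(b_{i_1},\dots,b_{i_p})$ with $i_{k-1}-i_k\in\{0,1\}$ for all $k\ge2$. Its rank is $\sum_ki_k$, and it is ready if $i_2=i_1$. We claim that for $1\le j\le m$, the convoys with $i_1=j$, each taken as a cell, form a stage of depth $D^{j+1}$.

Given such a convoy and allowed inverse temperatures, choose $k$ to minimize the pair

$$\big(\beta^kD^{i_k+1},\ k+2i_k\big)$$

in lexicographic order. Put $\rho=\exp(-\beta^kD^{i_k+1})$, so that $\rho\ge\exp(-\beta^1D^{j+1})$. The convoy is unchanged if every processor proposes its present state. This has probability at least $\max(4^{-rp},1-rp\rho)$, which proves (a).

The choice of $k$ has two consequences.

- If $k\ge2$, then $i_{k-1}=i_k+1$. Otherwise $k-1$ would have a smaller pair, since $\beta^{k-1}\le\beta^k$.
- If $k<p$, then $i_{k+1}=i_k$. Otherwise $k+1$ would have a smaller pair, since $\beta^{k+1}\le D\beta^k$.

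If $k=1$, the convoy is therefore ready, and the first alternative of (b) holds.

If $k\ge2$, then with probability at least $c\rho$ processor $k$ proposes $s_{i_k}$ while all the others propose their present states. By (2), processor $k$ then copies $b_{i_k+1}$, and the others do not move. The two facts above show that the result is a convoy of higher rank with the same $i_1$. If the old convoy was ready, then $k\ne2$, so the new one is ready. This proves the claim.

Next we show by induction that the set of ready convoys with $i_1=j$ has level at most $W(b_j)$. For $j=0$ this set is $\{d(f)\}$.

Assume the statement for $j-1$. Let $G^-$ consist of the ready convoys with $i_1=j-1$, with their first coordinate replaced by $s_j$. By the one-step rule, $G^-$ has level at most $W(s_j)=W(b_j)+D^{j+1}$. From $G^-$, with probability at least $c$, the first processor moves to $b_j$ and the others stay. This produces a convoy with $i_1=j$. Lemma 5 completes the induction.

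For $j=m$, Lemma 5 also shows that $Z_N$ is a ready convoy with $i_1=m$ with probability at least $cN^{-1/D}$. In such a convoy $i_p\ge m-(p-2)=1$, so $Z^p_N\ne f$.

If $D=1$, all the temperatures are equal. Take the path $s_0-b_0-s_1-b_1$ with energies $1,0,2,1$. Use the convoys with $i_1=1$ as cells, and declare only $d(b_1)$ ready. In any other cell, the first processor located at $b_0$ can propose $s_0$ and copy $b_1$. We thus have a stage of depth $1$, with $\rho=e^{-\beta^1}$. The set $G^-=\{(s_1,f,\dots,f)\}$ has level at most $2$, and Lemma 5 gives $P(Z_N=d(b_1))\ge c/N$. □

*Proof of (ii).* Choose $g>1$ with $\Lambda(g-1)\le D$. Take the path $f-s_1-b_1-\dots-s_m-b_m$, and attach a leaf $a_j$ to each $b_j$. Put

$$W(b_j)=g^j,\qquad W(a_j)=g^{j+1},\qquad W(s_j)=(1+D)g^j.$$

Then $h(b_j)=Dg^j$, $h(a_j)\le Dg^j$ and $h(s_j)=0$. So the difficulty is $D$.

Fix $2\le j\le m$. For $1\le k\le p$, let the cell of rank $k$ be $\{b_j,a_j\}^k\times\{b_{j-1}\}^{p-k}$. Declare only the cell of rank $p$ ready. We claim that this is a stage of depth $Dg^j$.

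For $k=p$ take $\rho=\exp(-\beta^1Dg^j)$. For $k<p$ take

$$\rho=\exp\big(-\beta^{k+1}(g-1)g^{j-1}\big)\ge\exp(-\beta^1Dg^j).$$

Leaving $\{b_j,a_j\}$ costs at least $Dg^j$, and leaving $b_{j-1}$ costs at least $(g-1)g^{j-1}$. Since the inverse temperatures are non-decreasing along the line, (a) follows.

For $k<p$, with probability at least $c\rho$, the first $k$ processors propose $b_j$, processor $k+1$ proposes $a_{j-1}$, and the others propose $b_{j-1}$. Since $W(a_{j-1})=W(b_j)$, processor $k+1$ copies $b_j$, and the rank increases. This proves (b).

Two applications of the one-step rule, through $d(s_1)$, show that $\{d(b_1)\}$ has level at most $w_1=p\Lambda W(s_1)$. Suppose that $\{d(b_{j-1})\}$ has level at most $w_{j-1}$. Then $G^-=\{(s_j,b_{j-1},\dots,b_{j-1})\}$ has level at most $w_{j-1}+(1+D)g^j-g^{j-1}$. From there the process enters the cell of rank $1$ with probability at least $c$. By Lemma 5, the ready cell has level at most

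$$w_j=w_{j-1}+g^j-g^{j-1}.$$

By the one-step rule, so does $\{d(b_j)\}$.

Thus $w_m=w_1-g+g^m$, and Lemma 5 gives

$$P(Z^p_N\ne f)\ge cN^{-w_m/(Dg^m)}.$$

Since $w_1$ does not depend on $m$, the exponent is below $\alpha_0+\varepsilon$ for large $m$. □

*Proof of (iii).* Take the path $f-s-b$ with energies $0$, $1+D$, $1$. Use the constant schedule $\beta=(1-\varepsilon)D^{-1}\log N$. By (5), (7) and Lemma 2, $Z^1$ visits $f$ at some time in $[1,N]$, outside a negligible event. At that time all the processors are at $f$.

If nevertheless $Z^p_N\ne f$, then every processor has left $f$ afterwards. Processor $k$ can leave $f$ at time $n$ only if $\xi^k_n(f)\ne f$. The $p$ events $\{\xi^k_n(f)\ne f\text{ for some }n\le N\}$ are independent. So, up to a negligible term,

$$P(Z^p_N\ne f)\le\prod_{k=1}^p rNe^{-\lambda_k\beta(1+D)}=r^p\,N^{-\sum_k((1-\varepsilon)(1+\alpha_0)\lambda_k-1)}.$$

Let $\varepsilon\to0$ and compare with Theorem 1. □

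### 4.7 An example with six states

Let $D>1$, and consider the path of Theorem 2(i) for $p=3$:

| state | $s_0$ | $f$ | $s_1$ | $b_1$ | $s_2$ | $b_2$ |
|---|---|---|---|---|---|---|
| energy | $D$ | $0$ | $D+D^2$ | $D$ | $D^2+D^3$ | $D^2$ |

Here $\delta=D$ and $H=D^3$. For two processors with temperature ratio $D^2$, Theorem 1 gives

$$\alpha(1,D^2)\ge\frac1D+\frac{D^2-D}{D^2}=1.$$

Now insert a third processor between them, at the geometric mean of their temperatures. Theorems 1 and 2(i) give

$$\alpha(1,D,D^2)=\frac1D.$$

For $D=10$, one processor has exponent $1/10$, and three independent processors have exponent $3/10$. The interacting pair has exponent at least $1$, while the interacting triple falls back to $1/10$.

The mechanism can be read from the table. The hot processor waits in $b_1$ for a time of order $e^{\beta D^2}$. This is too short for the coldest one, which needs a time $e^{\beta D^3}$ to reach $s_0$. It is long enough for the middle one, which then copies $b_1$. While the hot processor sits in $b_2$, the middle one remains in $b_1$ for a time $e^{\beta D^3}$, and the coldest one joins it there.

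## 5 Conclusion

For landscapes with one global minimum and a given difficulty, we have found the extreme values of the exponent of the hot-to-cold scheme. Any difference of temperature breaks the bound $p\alpha_0$ of [11] on some landscape, in line with the acceleration reported in [9]. Yet no fixed ladder guarantees a gain bounded away from zero. A strict gain on every landscape requires two neighbouring temperatures whose ratio exceeds the difficulty, and refining a ladder can destroy its gain entirely.

These results concern the final state, for a fixed landscape and a fixed number of processors. We do not claim that the coefficient $\delta/H$ in Theorem 1 is optimal, and we have not treated landscapes with several global minima. The example of Section 4.7 shows that an exact formula for $\alpha(\lambda)$ on a given landscape cannot be monotone in the set of temperatures used.
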